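\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{titlesec}
\titleformat{\section}[hang]{\normalfont\scshape\filcenter}{\thesection.}{5pt}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{5pt}{}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\bP}{\mathbb P}
\newcommand{\bG}{\mathbb G}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\large\textsc{sensitivity of regular estimators without efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of one statistical functional to another is the inner product of their gradients in a metric on the model. Mukhin (2018) obtained it from regular efficient estimators, for metrics equivalent to the information metric. We show that any pair of regular estimators determines it, for any metric. Asymptotic linearity, normality and moments are not needed. We also give a subsampling estimator of sensitivity, with conditions for consistency that are sharp. On nonparametric and on convex semiparametric models, the same construction turns any uniformly regular estimator into one that is arbitrarily close to efficient. It is exactly efficient if regularity holds at some known rate, however slow. Without a rate, an efficient estimator need not exist.
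\end{abstract}

\section{Introduction}

A researcher who reports a complicated estimate $\wh\psi_n$ often wants to explain how it moves with a simple one $\wh\nu_n$. Andrews, Gentzkow and Shapiro (2017, 2020) \cite{AGS17,AGS20} use for this purpose the slope $\Lambda=\sigma_{\psi\nu}/\sigma_{\nu\nu}$ and the squared correlation $\Delta=\sigma_{\psi\nu}^2/\sigma_{\psi\psi}\sigma_{\nu\nu}$ of the joint Gaussian limit. Mukhin (2018) \cite{M18} defines sensitivity for the functionals themselves. Given a policy metric $g$ on the model, it is
\[
\partial_\nu\psi=g(\nabla\psi,\nabla\nu).
\]
The main theorem of \cite{M18}, on the relationship between sensitivity and efficiency, assumes that $g$ is equivalent to the information metric. It expresses $\partial_\nu\psi$ through the efficient influence functions $\wt\psi,\wt\nu$ and a gradient operator. Its corollary identifies information sensitivity with the asymptotic covariance of regular \emph{efficient} estimators. Consistent estimation is proved there from given estimates of the influence functions, under Glivenko--Cantelli conditions. The case of a general estimated gradient operator is left open.

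Efficiency is a strong requirement. By the convolution theorem \cite[Theorem 25.20]{V98}, the limit of a regular estimator is an efficient Gaussian term plus independent noise. The noise may be biased or heavy tailed, and it distorts the covariance. Moreover, there are problems in which regular estimators exist and efficient ones do not.

This paper removes the requirement. We prove four things.
\begin{enumerate}
\item[(i)] In any model, an explicit formula recovers the efficient influence function from any regular estimator. It gives the sensitivity in every metric for which the gradients exist (Theorem~\ref{thm:main}).
\item[(ii)] A sample version of the formula is consistent. It uses the two estimators only by running them on subsamples. When the gradient operator is bounded and estimable, the target estimator need only be regular, and the control estimator needs somewhat more. When the operator is compact and estimable in norm, regularity suffices for both (Theorem~\ref{thm:cons}).
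\item[(iii)] On nonparametric models, and at internal points of convex models, the convolution noise can be removed. Any uniformly regular estimator yields estimators arbitrarily close to efficient. It yields an efficient one if a rate for its regularity is known (Theorem~\ref{thm:eff}). Uniform regularity is necessary for efficiency, so this is a converse to the convolution theorem.
\item[(iv)] The rate in (iii) cannot be dropped (Proposition~\ref{prop:quad}). In a family of diagonal metrics, the boundedness and compactness conditions in (ii) are necessary as well as sufficient (Proposition~\ref{prop:walsh}).
\end{enumerate}

The closest earlier result is due to Klaassen (1987) \cite{K87}. He shows that the influence function of a locally asymptotically linear estimator can be estimated consistently, and conversely builds such estimators from suitable estimates of the influence function. We assume neither linearity nor such an estimate. Van der Vaart (1991) \cite{V91} shows that a regularly estimable functional with directional derivatives has an influence function, and develops the adjoint calculus for score operators that are not isomorphisms. Those two facts are his; what we add in (i) is the formula in terms of the estimator. Carone, Luedtke and van der Laan (2019) \cite{CLL} and Ichimura and Newey (2022) \cite{IN} obtain influence functions by differentiating the functional along smoothed point masses. Mukhin (2020) \cite{M20}, Bartl et al.\ (2021) \cite{BDOW} and Namkoong (2026) \cite{N26} study counterfactuals and sensitivities in transport geometries, starting from derivatives of the functional. We know of no earlier general passage from regular to efficient estimators in infinite-dimensional models.

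Our tools are borrowed from several literatures. The decomposition of symmetric statistics is that of Hoeffding (1948) \cite{H48} and Efron and Stein (1981) \cite{ES}. Friedman and Hall (2007) \cite{FH} explain that averaging over subsamples damps nonlinear terms. Minsker (2019) \cite{Mi} merges subsample estimates with a bounded score. Sample splitting, and the use of convexity to control bias, go back to Bickel (1982) \cite{B82} and Schick (1986) \cite{S86}. The penalized projection in Lemma~\ref{lem:proj} is a bias--variance trade-off of the kind used by Donoho (1994) \cite{D94} and Hirshberg and Wager (2021) \cite{HW}. Category arguments for impossibility appear in Le Cam and Schwartz (1960) \cite{LS} and Putter and van Zwet (1996) \cite{PZ}.

Section~\ref{sec:informal} explains the method informally. Section~\ref{sec:geom} gives definitions, and Section~\ref{sec:main} proves (i)--(iii). Section~\ref{sec:ex} contains the two examples. Two standard lemmas are proved in Section~\ref{sec:app}.

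\section{Econometric introduction to the method}\label{sec:informal}

Estimate one mean from the first half of a sample and another from the second half. Both estimators are regular, and their covariance is zero whatever the sensitivity may be. Symmetrizing repairs this example. It does not help in Section~\ref{sec:quad}, where the estimator is already symmetric and the noise comes from pairs of nearby observations.

The way around the noise is to use what regularity says. Tilt the distribution of each of $m$ observations from $P$ to $(1+v/\sqrt m)P$. The law of $\sqrt m(\wh\psi_m-\psi(P))$ then shifts by about $\int\wt\psi v\,dP$ and keeps its shape. On the other hand, the first-order response of any bounded statistic to the tilt is determined by its conditional mean given one observation. So, after a bounded transformation and rescaling, the conditional mean of $\wh\psi_m$ given one observation must act on scores as $\wt\psi$ does. We call this function $h_m$.

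Three things separate $\wh\psi_m$ from an efficient estimator. The first is interaction between observations, which we damp by averaging over subsamples of size $m$ much smaller than $n$. The second is a bias of order $m^{-1/2}$, which we cancel by comparing subsample sizes $m$ and $4m$. The third is the difference $h_m-\wt\psi$. On a nonparametric model it vanishes in the limit. On a convex model, a separation argument shows that it is close to a function whose mean is almost constant over the whole model. Such a function is an approximate overidentifying restriction, and its sample mean can be subtracted.

\section{Geometry and regularity}\label{sec:geom}

Observations are i.i.d.\ from $P\in\cP$ on a countably generated sample space. The norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$ are those of $L^2(P)$, and $L^2_0(P)$ is the subspace with mean zero. We write $Pu=\int u\,dP$, $\bP_n$ for the empirical measure, and $\bG_n=\sqrt n(\bP_n-P)$. Constants in $O(\cdot)$ may depend on $P$ and on the estimator. Limits of random quantities are in probability.

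\subsection{Tangent space.}
Let $V_P\subset L^2_0(P)$ be a linear space of scores. Each $v\in V_P$ comes with a path $t\mapsto P_t\in\cP$, $P_0=P$, that is differentiable in quadratic mean with score $v$. The tangent space $T_P\cP$ is the closure of $V_P$. We consider functionals for which $d\psi(v)=\lim_{t\downarrow0}t^{-1}[\psi(P_t)-\psi(P)]$ exists for each $v\in V_P$. The \emph{efficient influence function}, if it exists, is the $\wt\psi\in T_P\cP$ with $d\psi(v)=\ip{\wt\psi}v$ on $V_P$.

Some results concern two classes of models.

\begin{defn}
The model is \emph{saturated} at $P$ if, for some $s\in(0,1]$, it contains $(1+u)P$ whenever $Pu=0$ and $|u|\le s$. A point $P$ of a convex model is \emph{internal} if, for some $s\in(0,1]$, the model contains $P+s(P'-P'')$ for all $P',P''\in\cP$. In both cases the paths are straight lines, and $V_P$ consists of all $v$ with $(1+tv)P\in\cP$ for small $|t|$.
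\end{defn}

At a saturated point $T_P\cP=L^2_0(P)$. A typical convex model consists of the densities in a H\"older or Sobolev ball that lie between two constants and obey any given linear restrictions, such as known moments or marginals. A density that meets the inequalities with slack is internal.

If $P$ is internal, taking $P'=P$ shows that $dP''/dP\le1+1/s$ for all $P''\in\cP$. Hence the set $\cD=\{d(P'-P'')/dP:P',P''\in\cP\}$ is uniformly bounded. It is convex and symmetric, and it spans $V_P$. Its support function
\[
\omega(e)=\sup_{P',P''\in\cP}|P'e-P''e|
\]
is a continuous seminorm on $L^2(P)$ that does not depend on $P$. In a convex model we fix one internal point $\mu$ as a reference. Every internal $P$ has a $\mu$-density bounded away from zero and infinity.

\subsection{Metric.}
A \emph{policy metric} at $P$ is any inner product $g$ on $V_P$ with separable completion $H$. The gradient $\nabla\psi\in H$, if it exists, satisfies $d\psi(v)=g(\nabla\psi,v)$ on $V_P$. Following \cite{M18}, the sensitivity, its coefficient and the sufficiency are
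\[
\partial_\nu\psi=g(\nabla\psi,\nabla\nu),\qquad S=\frac{\partial_\nu\psi}{\partial_\nu\nu},\qquad R=\frac{(\partial_\nu\psi)^2}{\partial_\psi\psi\;\partial_\nu\nu}.
\]
Call $g$ \emph{coercive} if $\|v\|^2\le Cg(v,v)$ on $V_P$. The inclusion of $V_P$ then extends to a bounded map $A:H\to L^2(P)$, and we call $K=AA^*$ the \emph{gradient operator}. It takes values in $T_P\cP$ and vanishes on the orthogonal complement of $T_P\cP$. If $\wt\psi$ and $\wt\nu$ exist, then $\nabla\psi=A^*\wt\psi$, so
\begin{equation}\label{eq:K}
\partial_\nu\psi=\ip{\wt\psi}{K\wt\nu}.
\end{equation}
When $A$ is an isomorphism onto $T_P\cP$, this is the formula of \cite{M18}. For the information metric $g=\ip\cdot\cdot$, the operator $K$ is the projection onto $T_P\cP$.

\subsection{Regularity.}
An estimator $\wh\psi_n$ is \emph{regular} at $P$ if there is a law $L_P$ such that, for each path and each $t\ge0$,
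\[
\sqrt n\big(\wh\psi_n-\psi(P_{t/\sqrt n})\big)\rightsquigarrow L_P\quad\text{under }P_{t/\sqrt n}^n .
\]
Put $Z_n=\sqrt n(\wh\psi_n-\psi(P))$. The estimator is \emph{asymptotically linear} if $Z_n=\bG_n\phi+o_P(1)$ for some $\phi\in L^2_0(P)$. It is \emph{efficient} if this holds with $\phi=\wt\psi$.

For $w\in L^2_0(P)$ with $|w|\le\sqrt m$, let $E_w$ denote expectation for $m$ draws from $(1+w/\sqrt m)P$. For real $a$ let
\[
d_m(w,a)=\sup_\varphi\Big|E_w\varphi(Z_m-a)-\int\varphi\,dL_P\Big|,
\]
where $\varphi$ ranges over $1$-Lipschitz functions bounded by $1$. This distance metrizes weak convergence.

\begin{defn}\label{def:unif}
At a saturated or internal point, let $B_m$ be the set of $v$ with $\|v\|\le1$ and $(1+tv/\sqrt m)P\in\cP$ for $|t|\le1$. A regular estimator is \emph{uniformly regular} at $P$ if
\[
\delta_m(P)=\sup_{v\in B_m}d_m\big(v,d\psi(v)\big)\longrightarrow0 .
\]
\end{defn}

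The uniformity is only over a neighborhood of radius $m^{-1/2}$ within the model. It holds if $\psi$ is Fr\'echet differentiable at $P$ in the distance $\|dP'/dP-1\|$ and the defining limit of regularity holds along every sequence in these neighborhoods. Every regular asymptotically linear estimator is uniformly regular, by the proof of Lemma~\ref{lem:strong}(a). Nothing is assumed about $L_P$, which is unknown.

We will refer to three conditions on an estimator at $P$:
\begin{enumerate}
\item[(L)] it is regular and asymptotically linear, and the model is arbitrary;
\item[(S)] it is uniformly regular, and the model is saturated at $P$;
\item[(C)] it is uniformly regular, and $P$ is an internal point of a convex model.
\end{enumerate}

\section{Sensitivity of inefficient estimators}\label{sec:main}

Let $f=\tanh$, so that $|f|\le1$, $0<f'\le1$ and $|f''|\le1$. Given an estimator, define the symmetric kernel
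\[
F_{m,\theta}(x_1,\dots,x_m)=\frac1{m!}\sum_{\pi}f\big(\sqrt m\,[\wh\psi_m(x_{\pi(1)},\dots,x_{\pi(m)})-\theta]\big),
\]
where the sum is over permutations. Let $\theta_m$ be the unique root of $EF_{m,\theta}=0$, and put
\begin{equation}\label{eq:h}
c_m=Ef'\big(\sqrt m\,[\wh\psi_m-\theta_m]\big),\qquad
h_m(x)=\frac{\sqrt m}{c_m}\,EF_{m,\theta_m}(x,X_2,\dots,X_m).
\end{equation}
These objects involve only $\wh\psi_m$ and $P$. We write $h_m^\psi,h_m^\nu$ when there are two estimators.

\begin{thm}[Sensitivity from regular estimators]\label{thm:main}
Let $\wh\psi_n$ be regular at $P$ in an arbitrary model. Then $\wt\psi$ exists, the sequence $h_m$ is bounded in $L^2_0(P)$, and
\begin{equation}\label{eq:weak}
\ip{h_m}v\to\ip{\wt\psi}v\qquad\text{for every }v\in T_P\cP .
\end{equation}
Let $\wh\nu_n$ be regular too, and let $g$ be any policy metric in which $\psi$ and $\nu$ have gradients. For every orthonormal basis $(v_j)\subset V_P$ of $H$,
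\begin{equation}\label{eq:series}
\partial_\nu\psi=\sum_j\lim_{m\to\infty}\ip{h^\psi_m}{v_j}\ip{h^\nu_m}{v_j}.
\end{equation}
If $g$ is coercive, the gradients exist and $\partial_\nu\psi=\lim_m\ip{h_m^\psi}{K\wt\nu}$. If $K$ is also compact, then $\|Kh^\nu_m-K\wt\nu\|\to0$ and $\partial_\nu\psi=\lim_m\ip{h_m^\psi}{Kh_m^\nu}$.
\end{thm}

\begin{proof}
The function $\Phi(y)=\int f(z-y)\,dL_P(z)$ has a continuous, strictly negative derivative and a unique root $b$. Put $b_m=\sqrt m(\theta_m-\psi(P))$. Since $Ef(Z_m-b_m)=0$, we have $|\Phi(b_m)|\le d_m(0,0)\to0$. Therefore
\begin{equation}\label{eq:bc}
b_m-b=O\big(d_m(0,0)\big),\qquad c_m\to c=-\Phi'(b)>0 .
\end{equation}
Clearly $Ph_m=0$ and $|h_m|\le\sqrt m/c_m$. Lemma~\ref{lem:hoeff}(i) gives $\|h_m\|\le1/c_m$.

Let $w\in L^2_0(P)$ satisfy $\|w\|\le1$ and $|w|\le\sqrt m$, and let $a$ be real. By Lemma~\ref{lem:hoeff}(ii), $E_wf(Z_m-b_m)$ is within $\|w\|^2$ of $c_m\ip{h_m}w$. Taking $\varphi(z)=f(z+a-b_m)$ shows that it is also within $d_m(w,a)+d_m(0,0)$ of $Ef(Z_m-b_m+a)$. By Taylor's formula the last quantity is within $a^2$ of $c_ma$. Thus
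\begin{equation}\label{eq:key}
c_m\,|\ip{h_m}w-a|\le d_m(w,a)+d_m(0,0)+\|w\|^2+a^2 .
\end{equation}

Fix $v\in V_P$ and $t>0$ with $t\|v\|<1$. Let $v_m$ be $v$ truncated at $\pm m^{1/4}$ and recentered, so that $\|v_m-v\|\to0$. Since $\sqrt{1+u}=1+u/2+O(u^2)$, the Hellinger distance between $(1+tv_m/\sqrt m)P$ and $P_{t/\sqrt m}$ is $o(m^{-1/2})$. The total variation distance between their $m$-fold products therefore tends to zero. By regularity, $d_m(tv_m,t\,d\psi(v))\to0$. Now \eqref{eq:key} gives
\[
c\,\limsup_m|\ip{h_m}v-d\psi(v)|\le t\big(\|v\|^2+d\psi(v)^2\big).
\]
Let $t\downarrow0$. Then $d\psi$ is the pointwise limit on $V_P$ of a bounded sequence of linear functionals. So $\wt\psi$ exists, and \eqref{eq:weak} extends from $V_P$ to its closure.

Formula \eqref{eq:series} is Parseval's identity in $H$, because $g(\nabla\psi,v_j)=d\psi(v_j)$. The coercive case follows from \eqref{eq:K} and \eqref{eq:weak}. Finally, the projections of $h^\nu_m$ onto $T_P\cP$ converge weakly to $\wt\nu$, and a compact $K$ maps them to a norm convergent sequence.
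\end{proof}

Weak convergence is all that regularity provides. The three conditions give more.

\begin{lemma}[Convergence in norm]\label{lem:strong}
(a) Under (L), $\|h_m-\phi\|\to0$, and $\phi-\wt\psi$ is orthogonal to $T_P\cP$.
(b) Under (S), $\|h_m-\wt\psi\|\to0$.
(c) Under (C), there are $e_m\in L^2(P)$ with
\[
\|h_m-\wt\psi-e_m\|+\sqrt m\,\omega(e_m)=O\big(\sqrt{\delta_m}\big).
\]
\end{lemma}

\begin{proof}
Under (S) or (C), take $v\in B_m$ and $0<t\le1$. Apply \eqref{eq:key} with $w=tv\in B_m$ and $a=t\ip{\wt\psi}v$ to get $c_m|\ip{h_m-\wt\psi}v|\le2\delta_m/t+t(1+\|\wt\psi\|^2)$. Optimizing over $t$,
\begin{equation}\label{eq:sup}
\sup_{v\in B_m}|\ip{h_m-\wt\psi}v|=O\big(\sqrt{\delta_m}\big).
\end{equation}

(b) Let $\phi_m$ be $\wt\psi$ truncated at $\pm\sqrt m$ and recentered. The function $h_m-\phi_m$ has mean zero, norm $O(1)$ and supremum $O(\sqrt m)$. By saturation, a fixed positive multiple of it lies in $B_m$. So $\ip{h_m-\wt\psi}{h_m-\phi_m}\to0$. Since $\phi_m\to\wt\psi$, the claim follows.

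(a) Take any $v_m\in L^2_0(P)$ with $\|v_m\|\le1$ and $|v_m|\le\sqrt m$. The likelihood ratio $\prod_i(1+v_m(X_i)/\sqrt m)$ has second moment at most $\exp(1)$. Hence $Z_m-\bG_m\phi\to0$ under the tilted laws as well. The densities $1+v_m/\sqrt m$ are at most $2$ and tend to $1$ in $L^2(P)$. So the tilted variance of $\phi$ tends to $\|\phi\|^2$, and Lindeberg's condition holds. It follows that $d_m(v_m,\ip\phi{v_m})\to0$. As the sequence was arbitrary, the convergence is uniform over such $v_m$. The proofs of \eqref{eq:sup} and (b) now apply with this set in place of $B_m$ and $\phi$ in place of $\wt\psi$. Orthogonality follows from \eqref{eq:weak}.

(c) Define a seminorm on $L^2(P)$ by
\[
q(y)=\min_e\big\{\|y-e\|+s\sqrt m\,\omega(e)\big\}.
\]
The minimum exists because the objective is convex, continuous and tends to infinity with $\|e\|$. By the Hahn--Banach theorem there is $v\in L^2(P)$ with $\ip v{h_m-\wt\psi}=q(h_m-\wt\psi)$ and $\ip vy\le q(y)$ for all $y$. Since $q\le\|\cdot\|$, we have $\|v\|\le1$. Since $q\le s\sqrt m\,\omega$ and $\omega$ is the support function of $\cD$, the point $v$ lies in the closure of $s\sqrt m\,\cD$.

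Approximate $v$ by elements of $s\sqrt m\,\cD$, and shrink them toward $0$ so that their norms are at most $1$. These elements belong to $B_m$, because $P$ is internal and $\cP$ is convex. So $v$ lies in the closure of $B_m$, and \eqref{eq:sup} gives $q(h_m-\wt\psi)=O(\sqrt{\delta_m})$.
\end{proof}

\subsection{Estimating influence functions.}
Split the sample into three folds of size $N=\lfloor n/3\rfloor$, and choose $m\le N/2$.

Cut fold 1 into $\lfloor N/m\rfloor$ disjoint blocks of size $m$, and let $\wh\psi^{(j)}$ be the estimate from block $j$. Let $\wh\theta$ solve $\sum_jf(\sqrt m[\wh\psi^{(j)}-\theta])=0$. Let $\wh c>0$ be the average of $f'(\sqrt m[\wh\psi^{(j)}-\wh\theta])$ over the blocks. With $\wh F=F_{m,\wh\theta}$, define
\begin{align*}
\wh h_m(x)&=\frac{\sqrt m}{\wh c}\Big[\operatorname*{ave}_{|I|=m-1}\wh F(x,X_I)-\operatorname*{ave}_{|I|=m}\wh F(X_I)\Big]&&\text{over subsets $I$ of fold 2,}\\
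W_m&=\wh\theta+\frac1{\wh c\sqrt m}\operatorname*{ave}_{|I|=m}\wh F(X_I)&&\text{over subsets $I$ of fold 3.}
\end{align*}
Write $\bP^{(3)}$ for the empirical measure of fold 3 and $\bG^{(3)}=\sqrt N(\bP^{(3)}-P)$.

\begin{lemma}[Subsample expansions]\label{lem:sub}
Let $\wh\psi_n$ be regular at $P$. If $m\to\infty$ and $\rho=m/N\to0$, then
\[
\|\wh h_m-h_m\|=O_P(\sqrt\rho),\qquad \sqrt N(W_m-\theta_m)=\bG^{(3)}h_m+O_P(\sqrt\rho).
\]
\end{lemma}

\begin{proof}
Let $G(y)$ be the block average of $f(\sqrt m[\wh\psi^{(j)}-\theta_m]-y)$. It is decreasing, and $|G''|\le1$. The summands are bounded and independent, so $G(0)=O_P(\sqrt\rho)$ and $G'(0)=-c_m+O_P(\sqrt\rho)$. Since $c_m\to c>0$, the root $\tau=\sqrt m(\wh\theta-\theta_m)$ of $G$ satisfies
\[
\tau=O_P(\sqrt\rho),\qquad\wh c=-G'(\tau)=c_m+O_P(\sqrt\rho).
\]
Condition on fold 1, and let $\Gamma$ be the operator of Lemma~\ref{lem:hoeff}, so that $\Gamma F_{m,\theta_m}=c_mh_m$. We have $|\wh F-F_{m,\theta_m}|\le|\tau|$. Part (i) of that lemma gives $\|\Gamma\wh F/\wh c-h_m\|=O_P(\sqrt\rho)$, and part (iv) then gives the first claim.

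Let $U$ be the average in the definition of $W_m$, and $E\wh F$ its conditional mean. Then
\[
\sqrt N(W_m-\theta_m)=\rho^{-1/2}\big(\tau+E\wh F/\wh c\,\big)+\rho^{-1/2}\big(U-E\wh F\big)/\wh c .
\]
Taylor's formula gives $E\wh F=-c_m\tau+O(\tau^2)$, so the first term is $\rho^{-1/2}O_P(\rho)$. By part (iii), the second term is $\bG^{(3)}\Gamma\wh F/\wh c+O_P(\sqrt\rho)$. By Chebyshev's inequality this is $\bG^{(3)}h_m+O_P(\sqrt\rho)$.
\end{proof}

In a convex model we must also remove $e_m$. Let $\wh p$ be the histogram estimate of $p=dP/d\mu$ in Lemma~\ref{lem:aux}(i), computed on fold 2. Given a function $y\in L^2(\mu)$ and $\lambda>0$, put
\[
J(e)=\int(y-e)^2\,\wh p\,d\mu+\lambda^2\omega(e)^2 .
\]
Let $\wh e(y,\lambda)$ be the first element of a fixed dense sequence in $L^2(\mu)$ at which $J$ is within $1/N$ of its infimum over $L^2(\mu)$. It exists because $J$ is continuous.

\begin{lemma}[Projection]\label{lem:proj}
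Let $P$ be an internal point of a convex model, and let $\lambda_N\to\infty$. Suppose that random functions $y_N$ and functions $e_N$ satisfy $\|y_N-\wt\psi-e_N\|\to0$ and $\lambda_N\omega(e_N)\to0$. Then $\wh e=\wh e(y_N,\lambda_N)$ satisfies
\[
\|y_N-\wh e-\wt\psi\|\to0,\qquad\lambda_N\omega(\wh e)\to0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:aux}(i), $\wh p/p$ lies between two positive constants with probability tending to one, and $\|\wt\psi\,\wh p/p-\wt\psi\|\to0$. Hence
\begin{equation}\label{eq:J}
J(\wh e)\le J(e_N)+1/N=\|\wt\psi\|^2+o_P(1).
\end{equation}
Put $w=y_N-\wh e-\wt\psi$. By \eqref{eq:J}, $\|w\|=O_P(1)$ and $\omega(\wh e)\to0$. Since $w$ differs from $e_N-\wh e$ by $o_P(1)$ in norm, $\omega(w)\to0$. So $\ip wv\to0$ for each $v\in\cD$. By linearity and the bound on $\|w\|$, the same holds for each $v\in T_P\cP$, in particular for $v=\wt\psi$. Expanding the square now gives
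\[
J(\wh e)=\|\wt\psi\|^2+\int w^2\wh p\,d\mu+\lambda_N^2\omega(\wh e)^2+o_P(1).
\]
Comparison with \eqref{eq:J} proves both claims.
\end{proof}

Set $\bar h_m=\wh h_m$ under (L) or (S), and $\bar h_m=\wh h_m-\wh e(\wh h_m,\sqrt m)$ under (C). Lemmas~\ref{lem:strong}--\ref{lem:proj} show that, whenever $m\to\infty$ and $m/n\to0$,
\begin{equation}\label{eq:hbar}
\|\bar h_m-\phi\|\to0\ \text{ under (L)},\qquad\|\bar h_m-\wt\psi\|\to0\ \text{ under (S) or (C)}.
\end{equation}

\subsection{Estimating sensitivity.}
The next theorem allows a general estimated gradient operator, the case left open in \cite{M18}.

\begin{thm}[Consistency]\label{thm:cons}
Let $\wh\psi_n,\wh\nu_n$ be regular at $P$, let $g$ be coercive, and let $m\to\infty$ with $m/n\to0$. Let $\wh K$ be a linear operator on $L^2(P)$ computed from folds 1 and 2.
\begin{enumerate}
\item[(a)] Suppose that $\wh\nu_n$ satisfies (L), (S) or (C), that $\|\wh K\|=O_P(1)$, and that $\|\wh Ku-Ku\|\to0$ for each $u\in L^2(P)$. Then
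\[
\bP^{(3)}\big[\wh h^\psi_m\cdot\wh K\bar h_m^\nu\big]\to\partial_\nu\psi .
\]
For the information metric, under (S) or (C), $\wh K$ may be replaced by the identity.
\item[(b)] Suppose that $K$ is compact and $\|\wh K-K\|\to0$. Then $\bP^{(3)}[\wh h^\psi_m\cdot\wh K\wh h_m^\nu]\to\partial_\nu\psi$, with no further condition on either estimator.
\end{enumerate}
\end{thm}

\begin{proof}
In each case the second factor converges in $L^2(P)$ to $K\wt\nu$. In (a) this follows from \eqref{eq:hbar}, using $K\phi=K\wt\nu$ under (L), and $K\wt\nu=\wt\nu$ for the information metric. In (b) it follows from Lemma~\ref{lem:sub} and Theorem~\ref{thm:main}. The first factor has norm $O_P(1)$. By Lemma~\ref{lem:aux}(ii), the statistic equals $\ip{\wh h_m^\psi}{K\wt\nu}+o_P(1)$. This converges to $\partial_\nu\psi$ by Lemma~\ref{lem:sub} and Theorem~\ref{thm:main}.
\end{proof}

Taking $\psi=\nu$ estimates the denominator of $S$. So $S$ is consistently estimable under the same conditions if $\partial_\nu\nu>0$.

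The leading example in \cite{M18} is $g(u,v)=\int uv\,dQ$ for a known policy distribution $Q$. For this metric we need no entropy condition, no fourth moments, no assumed estimator of the likelihood ratio, and only one of the two bounds on that ratio.

\begin{cor}[Policy measure]
Let $Q$ be equivalent to $P$ with $r=dP/dQ$ bounded above. Let $\wh\psi_n$ be regular and let $\wh\nu_n$ satisfy (S). Let $\wh r$ be the histogram of Lemma~\ref{lem:aux}(i) relative to $Q$, computed on fold 2. If $m\to\infty$ and $m/n\to0$, then
\[
\bP^{(3)}[\wh h^\psi_m\wh h^\nu_m\wh r\,]-\frac{\bP^{(3)}[\wh h^\psi_m\wh r\,]\;\bP^{(3)}[\wh h^\nu_m\wh r\,]}{\bP^{(3)}\wh r}\to\partial_\nu\psi .
\]
\end{cor}

\begin{proof}
The bound on $r$ makes $g$ coercive, with $H=\{v\in L^2(Q):Pv=0\}$. For $u\in L^2(P)$, the function $r(u-P[ur]/Pr)$ lies in $H$, and its $g$-product with any $v\in H$ is $\ip uv$. It therefore equals $Ku$, as in \cite{M18}. By Lemma~\ref{lem:aux}(i) and \eqref{eq:hbar}, $\wh r\to r$ and $\wh r\,\wh h_m^\nu\to r\wt\nu$ in $L^2(P)$. By saturation and $Ph_m^\psi=0$, \eqref{eq:weak} holds for all $v\in L^2(P)$. Apply Lemmas~\ref{lem:aux}(ii) and \ref{lem:sub} to each of the four averages, and compare the limit with \eqref{eq:K}.
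\end{proof}

\subsection{From regular to efficient estimators.}
For an integer $k\ge8$ put $m=\lfloor N/k\rfloor$, and form
\begin{equation}\label{eq:star}
2W_{4m}-W_m-\big(\bP^{(3)}\wh e-\mu\wh e\big),\qquad\wh e=\wh e\big(2\wh h_{4m}-\wh h_m,\sqrt N\big).
\end{equation}
Under (S), omit the term involving $\wh e$. Let $\psi^*_{n,k}$ be the average of \eqref{eq:star} over the three cyclic orders of the folds. Its construction uses neither the functional nor the limit law.

\begin{thm}[Removing the convolution noise]\label{thm:eff}
\leavevmode
\begin{enumerate}
\item[(a)] At every $P$ where $\wh\psi_n$ satisfies (S), respectively (C),
\[
\lim_{k\to\infty}\limsup_{n\to\infty}E\min\Big\{1,\big|\sqrt n(\psi^*_{n,k}-\psi(P))-\bG_n\wt\psi\big|\Big\}=0 .
\]
\item[(b)] Let $\eta_m\to0$ be any positive sequence. There are integers $k_n$, depending only on $(\eta_m)$, such that $\psi^*_n=\psi^*_{n,k_n}$ is efficient at every such $P$ with $\delta_m(P)=O(\eta_m)$.
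\end{enumerate}
\end{thm}

\begin{proof}
We first prove efficiency at $P$ for any sequence $k=k_n$ with
\begin{equation}\label{eq:k}
k\to\infty,\qquad m\to\infty,\qquad k(\delta_m+\delta_{4m})\to0 .
\end{equation}
By \eqref{eq:bc},
\[
\sqrt N\big(2\theta_{4m}-\theta_m-\psi(P)\big)=\sqrt{N/m}\,(b_{4m}-b_m)=O\big(\sqrt k(\delta_m+\delta_{4m})\big)\to0 .
\]
Let $y_N=2\wh h_{4m}-\wh h_m$, which is independent of fold 3. Lemma~\ref{lem:sub} and Chebyshev's inequality give
\[
\sqrt N\big(2W_{4m}-W_m-\psi(P)\big)=\bG^{(3)}y_N+o_P(1).
\]
Under (S), $\|y_N-\wt\psi\|\to0$, so the right side is $\bG^{(3)}\wt\psi+o_P(1)$.

Under (C), Lemma~\ref{lem:strong}(c) and \eqref{eq:k} show that Lemma~\ref{lem:proj} applies with $\lambda_N=\sqrt N$ and the functions $2e_{4m}-e_m$. The estimator \eqref{eq:star}, centered at $\psi(P)$ and multiplied by $\sqrt N$, equals
\[
\bG^{(3)}(y_N-\wh e)+\sqrt N(\mu\wh e-P\wh e)+o_P(1).
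\]
The first term is $\bG^{(3)}\wt\psi+o_P(1)$, since $y_N-\wh e$ is independent of fold 3 and converges to $\wt\psi$. The second is at most $\sqrt N\omega(\wh e)=o_P(1)$ in absolute value. In both cases, averaging over the three orders gives efficiency.

For (b), put $\bar\eta_n=\sup\{\eta_j:j\ge\sqrt N/2\}$ and $\bar k_n=\lfloor\min(\bar\eta_n^{-1/2},\sqrt N)\rfloor$. Then $\bar k_n\to\infty$. If $\delta_m=O(\eta_m)$, every sequence $k_n\to\infty$ with $k_n\le\bar k_n$ satisfies \eqref{eq:k}. Take $k_n=\bar k_n$ for large $n$.

For (a), fix $P$ and define $\bar k_n$ from $\eta_m=\delta_m(P)+1/m$. If (a) failed, there would be increasing sequences $k(j)$ and $n(j)$, with $k(j)\le\bar k_{n(j)}$, along which the expectation stays away from zero. Setting $k_{n(j)}=k(j)$, and $k_n=\bar k_n$ for other $n$, contradicts what was just proved.
\end{proof}

In particular, if $\delta_m\to0$ uniformly on a set of saturated points, or of internal points, then one estimator is efficient throughout that set. The statistical interpretations in \cite{M18} then hold without assuming that efficient estimators are available.

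\begin{cor}[Covariance and efficiency gain]
Let $\wh\psi_n,\wh\nu_n$ satisfy the conditions of Theorem~\ref{thm:eff}(b) at $P$, with $\wt\psi,\wt\nu\ne0$. Then $(\psi_n^*,\nu_n^*)$ is jointly asymptotically normal, and its $\Lambda,\Delta$ equal the $S,R$ of the information metric. Let $\wh S$ be the estimate of $S$ from Theorem~\ref{thm:cons}. If $\nu(P)$ is known, then $\psi^*_n-\wh S(\nu^*_n-\nu(P))$ has asymptotic variance $(1-R)\|\wt\psi\|^2$.
\end{cor}

\begin{proof}
The three estimators are asymptotically linear with influence functions $\wt\psi$, $\wt\nu$ and $\wt\psi-S\wt\nu$.
\end{proof}

These results are asymptotic, and we make no claim about computational cost. Theorem~\ref{thm:eff} does not cover boundary points of convex models, or models that are neither convex nor saturated.

\section{Examples}\label{sec:ex}

Both examples are convex models of Lebesgue densities on $[0,1)$. In both, every point is internal and $T_P\cP=L^2_0(P)$.

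\subsection{Integrated squared density.}\label{sec:quad}
Let $[u]^2=\iint(u(x)-u(y))^2|x-y|^{-3/2}\,dx\,dy$ define the Sobolev seminorm of order $1/4$. Consider
\[
\cP=\Big\{p:\int p=1,\ \|p-1\|_\infty<\tfrac12,\ [p]<1\Big\},\qquad\psi(p)=\int p^2,\qquad\wt\psi=2(p-\psi(p)).
\]
With the norm $\|u\|_\infty+[u]$, the model is an open subset of a closed affine subspace of a Banach space, and hence a Baire space.

Bickel and Ritov (1988) \cite{BR} found that $1/4$ is the critical smoothness for this functional; see also Efromovich and Low (1996) \cite{EL}. Ritov and Bickel (1990) \cite{RB} showed that its information bound can be unattainable because no $\sqrt n$-consistent estimator exists. Here the bound is unattainable although a regular estimator exists. The lower bound uses the familiar mixture of random bumps.

Divide $[0,1)$ into $n$ equal cells, write $x\sim y$ for points in the same cell, and let
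\[
\wh\psi_n=\frac2{n-1}\sum_{j<i}1\{X_i\sim X_j\}.
\]

\begin{prop}[Regularity without efficiency]\label{prop:quad}
The estimator $\wh\psi_n$ is uniformly regular at every $p\in\cP$, with limit $N(0,\|\wt\psi\|^2+2\psi(p))$. For any estimator of $\psi$, the set of $p$ at which it is efficient is meager in $\cP$.
\end{prop}

Thus no estimator is efficient on this model, and the asymptotic variance of $\wh\psi_n$ exceeds the information sensitivity $\partial_\psi\psi$. Theorems~\ref{thm:main}, \ref{thm:cons} and \ref{thm:eff}(a) nevertheless apply at every point. The rate condition in Theorem~\ref{thm:eff}(b) cannot be removed.

\begin{proof}
\emph{Regularity.} Sample from $p_n=p(1+v_n/\sqrt n)\in\cP$, where $\|v_n\|$ is bounded. Let $\Pi_n$ average over cells. Then
\[
\int(p-\Pi_np)^2\le\frac1{2\sqrt n}\iint_{|x-y|\le1/n}\frac{(p(x)-p(y))^2}{|x-y|^{3/2}}\,dx\,dy=o(n^{-1/2}).
\]
Hence $E\wh\psi_n=\int(\Pi_np_n)^2=\psi(p)+n^{-1/2}\ip{\wt\psi}{v_n}+o(n^{-1/2})$. The same expansion holds for $\psi(p_n)$.

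Let $\pi(x)\le3/(2n)$ be the probability of the cell of $x$, and let $\bar\pi=E\pi(X_1)$. Put $\chi(x,y)=1\{x\sim y\}-\pi(x)-\pi(y)+\bar\pi$. Then $\sqrt n(\wh\psi_n-E\wh\psi_n)=n^{-1/2}\sum_i\zeta_i(X_i)$, where
\[
\zeta_i(x)=2n(\pi(x)-\bar\pi)+\frac{2n}{n-1}\sum_{j<i}\chi(x,X_j).
\]
The $\zeta_i(X_i)$ are martingale differences. We have $|\zeta_i(x)|\le C(1+M_i(x))$, where $M_i(x)$ counts earlier observations in the cell of $x$. These counts are binomial with mean at most $3/2$. So the fourth moments of $\zeta_i(X_i)$ are bounded, which gives Lindeberg's condition.

Replacing one earlier observation changes $\zeta_i$ by $O(1)$ on two cells and by $O(1/n)$ elsewhere. Since $\int M_ip_n\le3/2$, the conditional variance $\int\zeta_i^2p_n$ changes by at most $C/n$ times one plus the counts of those two cells. By the Efron--Stein inequality its variance is $O(1/n)$, uniformly in $i$. The average conditional variance therefore differs by $o_P(1)$ from its mean. That mean is
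\[
4\operatorname{Var}\big(\Pi_np_n(X_1)\big)+\frac{2n^2}{n-1}E\chi(X_1,X_2)^2\to\|\wt\psi\|^2+2\psi(p),
\]
because $E\chi^2=\bar\pi+O(n^{-2})$ and $n\bar\pi\to\psi(p)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives the stated limit. The sequence $v_n$ was arbitrary, so $\wh\psi_n$ is regular and $\delta_n\to0$.

\emph{No efficient estimator.} For an estimator $T_n$ put
\[
Y_n(p)=\sqrt n\big(T_n+\psi(p)-2\bP_np\big),\qquad\ell_n(p)=E_p\min\{1,|Y_n(p)|\}.
\]
Efficiency at $p$ means $\ell_n(p)\to0$. Each $\ell_n$ is continuous, so the sets $C_j=\{p:\ell_n(p)\le1/2\text{ for all }n\ge j\}$ are closed. They cover the points of efficiency. It suffices to show that a point of efficiency $p_0$ is interior to no $C_j$, since the boundary of a closed set is nowhere dense.

Fix $\epsilon>0$ and divide $[0,1)$ into $l=\lceil\epsilon n\rceil$ equal intervals $I$. For independent fair signs $\sigma_I$, let $u_\sigma$ equal $\sigma_In^{-1/4}$ on the left half of $I$ and $-\sigma_In^{-1/4}$ on the right half. We have $\int(u_\sigma(x+z)-u_\sigma(x))^2dx\le4n^{-1/2}\min(1,2l|z|)$, so $[u_\sigma]^2\le C\sqrt{l/n}$. For small $\epsilon$ and large $n$, all the densities $p_\sigma=p_0+u_\sigma$ thus lie in any prescribed neighborhood of $p_0$.

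The likelihood ratio of the mixture of the laws $P_\sigma^n$ with respect to $P_0^n$ has second moment
\[
E_{\sigma,\sigma'}\Big(1+\int\frac{u_\sigma u_{\sigma'}}{p_0}\Big)^n\le\prod_I\cosh\Big(\sqrt n\int_I\frac1{p_0}\Big)\le\exp(2n/l)\le\exp(2/\epsilon).
\]
Hence $Y_n(p_0)\to0$ under the mixture. Since $\int u_\sigma^2=n^{-1/2}$,
\[
Y_n(p_\sigma)=Y_n(p_0)-1-2\sqrt n(\bP_n-P_\sigma)u_\sigma .
\]
Under $P_\sigma^n$ the last term has mean zero and variance at most $4n^{-1/2}$. So the average of $\ell_n(p_\sigma)$ over $\sigma$ tends to $1$, and $p_0$ is not interior to $C_j$.
\end{proof}

\subsection{Diagonal policy metrics.}
Let $w_1,w_2,\dots$ be the nonconstant Walsh functions in Paley order. They are orthonormal with values $\pm1$. For $i<2^l$, $w_i$ depends only on the first $l$ binary digits. For $i\ge2^l$, it is a fair sign given those digits. Let $\cP$ consist of the finite sums $p=1+\sum\beta_iw_i$ with $1/2<p<3/2$. For positive numbers $\kappa_i$ define
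\[
g(v,v)=\sum_i\ip v{w_i}^2/\kappa_i .
\]
Thus $1/\kappa_i$ is the cost of moving the coefficient $\beta_i=Pw_i$.

\begin{prop}[Exact conditions for estimability]\label{prop:walsh}
Consider functionals that have $g$-gradients at every point of $\cP$. All properties of estimators below are required at every point.
\begin{enumerate}
\item[(a)] The sensitivity $\partial_\nu\psi$ has a consistent estimator for all $\psi,\nu$ that have regular estimators if and only if $\kappa_i\to0$.
\item[(b)] It has a consistent estimator for all $\psi,\nu$ that have uniformly regular estimators if and only if $\sup_i\kappa_i<\infty$. The same holds with ``efficient'' in place of ``uniformly regular''.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Sufficiency.} If $\kappa_i$ is bounded, then $g$ is coercive and $Ku=p^{-1}\sum_i\kappa_i(\int uw_i\,dx)w_i$. This operator is compact if $\kappa_i\to0$. The dyadic histogram $\wh p$ of Lemma~\ref{lem:aux}(i) converges uniformly to the step function $p$. Replacing $p$ by $\max(\wh p,1/2)$ gives $\|\wh K-K\|\to0$, and Theorem~\ref{thm:cons} applies.

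\emph{The functional.} If $\kappa_i\not\to0$, choose $1<i_1<i_2<\cdots$ with $\inf_j\kappa_{i_j}>0$ and set $a_j=1$. For (b), if $\kappa_i$ is unbounded, choose the indices with $\kappa_{i_j}\ge j$ and set $a_j=\kappa_{i_j}^{-1/2}\to0$. In both cases $a_j\le1$ and $\gamma=\inf_ja_j^2\kappa_{i_j}>0$.

List the dyadic rationals in $(0,1/4)$ by increasing denominator as $q_1,q_2,\dots$. The first $L$ of them are at least $1/(8L)$ apart. Write $z=\beta_1$ and $y_j=\beta_{i_j}$, and define
\[
\psi(P)=\sum_ja_jG_j(z,y_j),\qquad G_j(z,y)=2^{-j}\tanh\Big(\frac{2^jy^3}{y^2+(z-q_j)^4}\Big),\qquad G_j(q_j,0)=0 .
\]
Only the finitely many $j$ in $\mathcal J=\{j:y_j\ne0\}$ contribute. Since $|y^3/(y^2+u^4)-y|\le u^2/2$, each $G_j$ is differentiable everywhere. Its gradient at $(z,0)$ is $(0,1)$ if $z=q_j$, and zero otherwise.

We check that $\psi$ can be differentiated term by term along every path $P_t$ in $\cP$ that is differentiable in quadratic mean, and not only along lines. The densities are uniformly bounded, so $p_t=p+t\dot p+o(t)$ in $L^2$. Given $\epsilon>0$, for all large $j_0$ and small $t$ we therefore have $\sup_{j>j_0}|y_j(P_t)|\le\epsilon t$. Put $L=\lceil2\log_2(1/t)\rceil$. The terms with $j>L$ total at most $t^2$. Among $j_0<j\le L$, all but at most one satisfy $|z(P_t)-q_j|\ge1/(16L)$, and these total $O(t^3L^5)$. The remaining term is at most $\epsilon t$. This proves the claim.

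Hence $d\psi$ is a finite linear combination of the $d\beta_i$, and both $\wt\psi$ and $\nabla\psi$ exist everywhere.

\emph{The estimator.} Let $\wh z,\wh y_j$ be the sample means of $w_1,w_{i_j}$. Let $L_n=\lfloor\log n\rfloor$ and $\wh{\mathcal J}=\{j\le L_n:|\wh y_j|>n^{-1/4}\}$. Let $\wh\jmath$ be the first $j\le L_n$ outside $\wh{\mathcal J}$ with $|\wh z-q_j|\le n^{-1/4}$, or $L_n+1$ if there is none. Put
\[
\wh\psi_n=\sum_{j\in\wh{\mathcal J}}a_jG_j(\wh z,\wh y_j)+a_{\wh\jmath}\,\wh y_{\wh\jmath}.
\]
By Chebyshev's inequality and a union bound, $\wh{\mathcal J}=\mathcal J$ with probability tending to one. We may therefore replace $\wh{\mathcal J}$ by $\mathcal J$, which makes $\wh\jmath$ a function of $\wh z$.

If $z=q_j$ for some $j\notin\mathcal J$, then $\wh\jmath=j$ with probability tending to one, and $\wh\psi_n$ is efficient by the delta method. Otherwise $\wh\jmath\to\infty$, and
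\[
\sqrt n(\wh\psi_n-\psi(P))=\bG_n\wt\psi+a_{\wh\jmath}\sqrt n\,\wh y_{\wh\jmath}+o_P(1).
\]
Fix any $l\ge1$ such that $p$ depends only on the first $l$ digits, and condition on those digits of all observations. On the event $i_{\wh\jmath}\ge2^l$, the variable $\sqrt n\,\wh y_{\wh\jmath}$ is a normalized sum of $n$ independent fair signs. So it is asymptotically $N(0,1)$ and independent of any finite collection of variables $\bG_nv$. This holds first for dyadic step functions $v$, and then for all $v\in L^2(P)$ by approximation.

If $a_j\to0$, the estimator is therefore efficient everywhere. If $a_j=1$, Le Cam's third lemma \cite[Example 6.7]{V98} shows that it is regular everywhere, with limit $N(0,\|\wt\psi\|^2+1)$ at points of the second kind.

\emph{No consistent estimator of sensitivity.} Consider $p_z=1+zw_1$ for $0<z<1/4$. Here $\partial_\psi\psi=a_j^2\kappa_{i_j}\ge\gamma$ if $z=q_j$, and $\partial_\psi\psi=0$ if $z$ is not dyadic. If $T_n$ were consistent for $\partial_\psi\psi$, the polynomials $z\mapsto P_z^n(T_n>\gamma/2)$ would converge pointwise to the indicator of the dyadic rationals. By Baire's theorem a pointwise limit of continuous functions has a point of continuity. This indicator has none.
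\end{proof}

With $a_j=1$, the information sensitivity $\|\wt\psi\|^2$ on the same segment is exactly that indicator. So a functional can have a regular estimator while its efficiency bound has no consistent estimator.

\section{Appendix}\label{sec:app}

\subsection{Symmetric statistics.}
For a bounded symmetric function $F$ of $m$ observations, let
\[
\Gamma F(x)=\sqrt m\,\big[EF(x,X_2,\dots,X_m)-EF\big].
\]
Given $N$ observations, let $U=\operatorname{ave}_{|I|=m}F(X_I)$ and $\wh\Gamma F(x)=\sqrt m\,[\operatorname{ave}_{|I|=m-1}F(x,X_I)-U]$.

\begin{lemma}\label{lem:hoeff}
Let $|F|\le1$ and $\rho=m/N\le1/2$. Then:
\begin{enumerate}
\item[(i)] $\|\Gamma F\|\le1$;
\item[(ii)] $|E_wF-EF-\ip{\Gamma F}w|\le\|w\|^2$ for $w\in L^2_0(P)$ with $\|w\|\le1$ and $|w|\le\sqrt m$;
\item[(iii)] $E\big[\rho^{-1/2}(U-EF)-\bG_N\Gamma F\big]^2\le\rho$;
\item[(iv)] $E\|\wh\Gamma F-\Gamma F\|^2\le3\rho$.
\end{enumerate}
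\end{lemma}

\begin{proof}
The Hoeffding decomposition is $F=EF+\sum_{j=1}^m\sum_{|I|=j}F_j(x_I)$, where $F_j$ is symmetric and has mean zero in each argument. Its terms are orthogonal. So the numbers $s_j=\binom mjEF_j^2$ sum to $\operatorname{Var}F\le1$. Since $\Gamma F=\sqrt mF_1$, we get $\|\Gamma F\|^2=s_1$, which proves (i).

For (ii), write $\prod_i(1+w(X_i)/\sqrt m)=1+m^{-1/2}\sum_iw(X_i)+\xi$. With $x=\|w\|^2\le1$, orthogonality gives $E\xi^2=(1+x/m)^m-1-x\le x^2$. Multiply by $F$ and take expectations.

Let $U_j$ be the $U$-statistic with kernel $F_j$, so that $EU_j^2=EF_j^2/\binom Nj$. Then $U-EF=\sum_j\binom mjU_j$, and the first term is $\sqrt\rho\,\bG_N\Gamma F$. The other terms have total variance $\sum_{j\ge2}s_j\binom mj/\binom Nj\le\rho^2$. This proves (iii).

Let $U_j^x$ be the $U$-statistic of order $j-1$ with kernel $F_j(x,\cdot)$. Pascal's rule gives
\[
\wh\Gamma F(x)-\Gamma F(x)=\sqrt m\sum_{j\ge2}\binom{m-1}{j-1}U_j^x-\sqrt m\sum_{j\ge1}\binom{m-1}{j-1}U_j .
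\]
All terms are orthogonal when $x$ is an independent draw from $P$. Using $m\binom{m-1}{j-1}=j\binom mj$, the second moment is
\[
\sum_{j\ge2}js_j\frac{\binom{m-1}{j-1}}{\binom N{j-1}}+\sum_{j\ge1}js_j\frac{\binom{m-1}{j-1}}{\binom Nj}\le\sum_{j\ge2}js_j\rho^{j-1}+\sum_{j\ge1}js_j\rho^j\le2\rho+\rho .\qedhere
\]
\end{proof}

\subsection{Histograms and averages.}
The last lemma collects two facts that need no smoothness.

\begin{lemma}\label{lem:aux}
(i) Let $\mu$ be a known probability measure. There is a histogram $\wh p\ge0$, based on $N$ observations, with the following properties whenever $p=dP/d\mu$ exists and is bounded. Uniformly outside a $\mu$-null set,
\[
\operatorname{ess\,inf}p-o_P(1)\le\wh p\le\operatorname{ess\,sup}p+o_P(1).
\]
Also $\int(\wh p-p)^2|u|\,d\mu\to0$ for every $u\in L^1(\mu)$.

(ii) Let $y_N,u_N$ be random functions independent of fold 3, with $\|y_N\|=O_P(1)$ and $\|u_N-u\|\to0$ for a fixed $u\in L^2(P)$. Then $\bP^{(3)}[y_Nu_N]-\ip{y_N}u\to0$.
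\end{lemma}

\begin{proof}
(i) Take nested finite partitions that generate the $\sigma$-field. Refine them so slowly with $N$ that every cell $I$ of positive mass has $\mu(I)\ge N^{-1/4}$. On such a cell put $\wh p=\bP_N(I)/\mu(I)$ and $p_N=P(I)/\mu(I)$. Since $E\sum_I(\bP_N(I)-P(I))^2\le1/N$, we have $\sup|\wh p-p_N|=O_P(N^{-1/4})$. The functions $p_N$ obey the same bounds as $p$, and they converge to $p$ almost everywhere by the martingale convergence theorem. Dominated convergence finishes the proof.

(ii) Choose a bounded $u'$ with $\|u-u'\|\le\epsilon$, and condition on $y_N,u_N$. The average $\bP^{(3)}[y_Nu']$ has mean within $\epsilon\|y_N\|$ of $\ip{y_N}u$, and variance at most $\|u'\|_\infty^2\|y_N\|^2/N$. The mean of $\bP^{(3)}|y_N(u_N-u')|$ is at most $\|y_N\|(\epsilon+\|u_N-u\|)$. Apply the inequalities of Chebyshev and Markov, let $N\to\infty$, and then let $\epsilon\to0$.
\end{proof}

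\end{document}
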